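# Near-optimal Gaussian regression and tracking with Sobolev kernels on every bidirectional network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agents that sample a Gaussian process at random locations and exchange finitely many bits per step with their neighbors. The graph, the bandwidths and the sampling rates are arbitrary, and the links are bidirectional, synchronous and noiseless. The inputs are uniform on a cube, the noise variance is fixed, and the kernel is of Sobolev type, as are the Matérn and spline kernels. We determine the smallest error that a given agent can reach by a given time under any protocol, up to polylogarithmic factors in error and time. The answer is an effective dimension defined through maximum flows over time. For a process that drifts according to a separable first-order autoregression, we determine the optimal tracking error of every agent up to a polylogarithmic factor in the error alone. In each problem, one protocol attains these limits for all agents simultaneously. It only adds local basis coefficients along random trees.

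## I. Introduction

A network that reconstructs a spatial field faces three limitations. Measurements are noisy, distant measurements arrive late, and links carry few bits. These limitations interact. Averaging over more agents reduces noise but takes longer, and a finer spatial resolution needs more bandwidth. If the field moves, delay itself becomes an error. One would like to read the best possible compromise off the prior and the network.

### A. State-of-the-art

Pillonetto, Schenato and Varagnolo [1] ask how much information agents must exchange to estimate a Gaussian process to a prescribed accuracy. They bound the errors of two estimators built from network-wide averages of Karhunen–Loève statistics, and leave the tracking of a time-varying map as a future direction. Their lower bound concerns estimators confined to a fixed subspace and does not involve the graph. Later work gives statistical rates for decentralized gradient methods [2] and recursive Gaussian regression algorithms [3].

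Lower bounds for arbitrary protocols are well developed when agents talk to a server or write on a blackboard, both for parametric [4], [5] and for nonparametric problems [6]–[8]. On general graphs, cutset and multi-cutset bounds are available for function computation [9], [10]. Recent results treat bandwidth-limited stochastic optimization through tree packings [11] and the high-SNR error exponent of finite-dimensional state estimation [12]. The closest precedent for a guarantee on every graph is the universal optimality theory of Haeupler, Wajc and Zuzic [13], [14], which concerns routing and combinatorial tasks. We are not aware of matching bounds for function estimation or tracking on general networks.

### B. Contribution

We answer the following question up to polylogarithmic factors: *given the kernel and the network, how accurately can each agent know the function at each time?*

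Under the assumptions of Section II, we introduce a usable sample size, which depends on the agent, the available time and the spatial resolution. It determines the optimal error in both the static problem (Theorem 6) and the tracking problem (Theorem 8). The lower bounds allow interaction, network coding and unlimited local computation.

It follows that agents hardly compete for bandwidth. Under one tracking protocol, every agent's error is within a polylogarithmic factor of what it could obtain if the whole network worked for it alone. Unlike in [1], each agent keeps its own estimate, and the basis is spatially localized.

Several tools are borrowed: flows over time [15], simulation across moving cuts [13], [14], [16], exponential random shifts [17], hop-constrained tree embeddings and their minimax use [18]–[20], and random delays [21]. Paying for a link only when a random source uses it is the idea behind [22]. Reverse hypercontractivity [23] was used for converses in [24]. The new ingredients are the usable sample size, a selection rule that serves all agents together, and a converse that combines many overlapping cuts by successively replacing measurements with simulated ones.

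### C. Paper outline

Section II states the problem. Section III introduces the expansion and the estimator. Sections IV and V analyze static estimation and tracking. Section VI concludes, and the Appendix contains the proofs.

## II. Bayesian estimation over a network

### A. The measurements model

Let $\mathcal X=[0,1]^p$ carry the uniform distribution, and write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathcal X)$. Let $K$ be a continuous kernel with reproducing kernel Hilbert space $\mathcal H$.

**Assumption 1.** For some $s>p/2$, the space $\mathcal H$ is continuously embedded in the Sobolev space $H^s(\mathcal X)$. It contains $C_c^\infty((0,1)^p)$, and on these functions the two norms are equivalent.

This covers the Matérn and spline kernels. We put
$$\gamma:=2s/p-1>0 .$$
For example, $K(x,x')=\min(x,x')$ has $\gamma=1$.

A measurement of a function $f$ is a pair $(x_i,y_i)$ with
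$$y_i=f(x_i)+\nu_i,\qquad x_i\text{ uniform on }\mathcal X,\qquad \nu_i\sim\mathcal N(0,\sigma^2),\quad\sigma>0 .$$
All locations and noises are independent of each other and of the process. Agent $u$ is assigned an integer $n_u\ge0$, and $N:=\sum_un_u\ge1$. We consider two problems.

*Static problem.* Here $f_t=f\sim\mathcal N(0,K)$ for all $t$. Agent $u$ holds $n_u$ measurements at time $0$.

*Tracking problem.* For a time constant $h\ge2$,
$$f_t=\rho f_{t-1}+h^{-1/2}\xi_t,\qquad \rho:=\sqrt{1-1/h},$$
where $f_0,\xi_1,\xi_2,\dots$ are independent $\mathcal N(0,K)$ processes. In step $t$, agent $u$ takes $n_u$ measurements of $f_t$, which become available at time $t+1$.

### B. The communication model

The $M\ge2$ agents are the vertices of a connected simple graph. In each step, link $e$ carries a string of $b_e$ bits in each direction, where $b_e$ is a positive integer. Longer delays can be modeled by inserting relays with $n_u=0$.

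In a *protocol*, each message is an arbitrary measurable function of everything its sender knows. Agents know the model and the network, and share randomness that is independent of the data.

### C. Performance indexes

If $\hat f_{v,t}$ is the estimate of agent $v$ at time $t$, define
$$\mathrm{Err}_v(t):=\mathbb E\|f_t-\hat f_{v,t}\|^2,\qquad \mathrm{Opt}_v(t):=\inf\mathrm{Err}_v(t).$$
The infimum is over all protocols and estimators, and is taken separately for each $v$ and $t$.

Let $Q:=M+N$ in the static problem and $Q:=M+N+h$ in the tracking problem. Set $L:=\lceil\log_2Q\rceil$. The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $p,s,K,\sigma$. In particular, they do not depend on the network or on $h$.

## III. Finite-dimensional approximations

### A. Local expansion of the process

For $k\in\mathcal D:=\{1,2^p,4^p,\dots\}$, divide $\mathcal X$ into $k$ equal cubes, called cells.

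**Lemma 2.** Under Assumption 1:

(a) There is an orthonormal basis of $L^2(\mathcal X)$ organized in levels $k\in\mathcal D$. Each level-$k$ function $\phi$ is supported in one of the $k$ cells, each cell has at most $C$ of them, and
$$\sup|\phi|\le C\sqrt k,\qquad \mathbb E\langle f_t,\phi\rangle^2\le Ck^{-1-\gamma}.$$

(b) For each $k\in\mathcal D$ there are orthonormal functions $\chi_1,\dots,\chi_k$, one supported in each cell, with $\sup|\chi_q|\le C\sqrt k$, such that $K-\lambda\sum_q\chi_q\otimes\chi_q$ is a covariance whenever $0\le\lambda\le ck^{-1-\gamma}$.

### B. The usable sample size

A *batch* is a set of measurements, with measurement $i$ held by agent $u_i$.

The $T$-step expansion of the network has nodes $(u,t)$ for $0\le t\le T$. It has storage arcs $(u,t)\to(u,t+1)$ of infinite capacity. For each orientation of a link $e=\{u,u'\}$, it has arcs $(u,t)\to(u',t+1)$ of capacity $b_e$.

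For a subset $A$ of the batch, place one unit of supply at $(u_i,0)$ for each $i\in A$. Let $r_{v,T}(A)$ be the maximum flow into $(v,T)$. This counts the members of $A$ that could be forwarded to $v$ in $T$ steps if each took one bit. The function $r_{v,T}$ is monotone and subadditive, and $r_{v,T}(A)\le|A|$.

**Definition 3.** For integers $k,T\ge1$, the *usable sample size* of agent $v$ is
$$m_v(k,T):=\min\sum_{j\ge1}r_{v,T}(A_j).\tag{1}$$
The minimum is over all partitions of the batch into sets $A_0,A_1,A_2,\dots$, with $A_0$ possibly empty, such that
$$r_{v,T}(A_0)<k,\qquad |A_j|\le k\quad(j\ge1).$$

To interpret (1), note that $A_0$ lies behind a bottleneck that cannot pass even one number per cell. Each other set has about one measurement per cell or fewer. Little can be averaged inside it, so it is worth only what it can forward.

The quantity $m_v(k,T)$ is nonincreasing in $k$, and nondecreasing in $T$ and in the batch. It is at most the batch size, and it vanishes when $k$ exceeds the batch size.

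### C. The distributed estimator

A coefficient $\langle f_t,\phi\rangle$ is estimated by
$$\frac1{|S|}\sum_{i\in S}\phi(x_i)y_i,\tag{2}$$
where the set $S$ is selected independently of the data. Each cell has its own random trees and its own selected sets. A selected measurement generates traffic for a cell only if it falls in that cell. Packets for the same cell are added on their way up a tree.

**Theorem 4.** Let Assumption 1 hold, let $1\le T\le2Q$, and consider a batch of at most $Q^2$ measurements, the $i$-th taken from $f_{t_i}$. There is a protocol lasting at most $CL^{10}T$ steps with the following property. Every agent $v$ obtains, for every $k\in\mathcal D$ with $m_v(k,T)>0$ and every level-$k$ function $\phi$, a number $\hat a_v(\phi)$ such that, for all $t$,
$$\mathbb E\big(\hat a_v(\phi)-\langle f_t,\phi\rangle\big)^2\le\frac{CL}{m_v(k,T)}+C\max_i\mathbb E\langle f_{t_i}-f_t,\phi\rangle^2.\tag{3}$$

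## IV. Statistical analysis of the static problem

### A. Non-asymptotic error bounds

**Definition 5.** With the batch of all $N$ measurements, the *effective dimension* of agent $v$ at time $T$ is
$$E_v(T):=\min\{k\ge1:\ m_v(k,T)<k^{1+\gamma}\}.$$

**Theorem 6.** Consider the static problem under the assumptions of Section II.

(a) For every agent $v$ and integer $T\ge1$,
$$\mathrm{Opt}_v(T)\ge cL^{-8}\,E_v(200LT)^{-\gamma}.$$

(b) There is one protocol such that, for every agent $v$, integer $T\ge1$ and time $t\ge CL^{10}T$,
$$\mathrm{Err}_v(t)\le CL\,E_v(T)^{-\gamma}.$$

For $T\ge M+N$, one has $E_v(T)\asymp N^{1/(1+\gamma)}$, which gives the centralized rate. Theorem 6 describes the whole transient before that point.

### B. An example

**Example 7 (star).** Let $v$ be a relay linked to $M'$ sensors. Each holds $n$ measurements and can send $b$ bits in $T$ steps. Then $r_{v,T}(A)=\sum_u\min(b,|A_u|)$, where $A_u$ is the part of $A$ held by $u$. Put $\kappa=\min\{1,b/\min(n,k)\}$.

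Suppose $k\le M'\min(n,b)/2$. Then $A_0$ contains at most half of the batch, and $r_{v,T}(A_j)\ge\kappa|A_j|$ for $j\ge1$. Splitting each sensor's data separately gives a matching upper bound, so $m_v(k,T)\asymp\kappa M'n$. For $k>M'\min(n,b)$, the usable sample size is zero. Hence
$$E_v(T)\asymp\min\Big\{M'b,\ (M'n)^{\frac1{1+\gamma}},\ \max\big\{(M'b)^{\frac1{1+\gamma}},(M'nb)^{\frac1{2+\gamma}}\big\}\Big\}.$$
The regimes familiar from estimation with a server [6], [8] thus arise from evaluating (1) on one graph.

## V. On-line tracking

### A. Non-asymptotic error bounds

For an integer $1\le T\le h$, compute $m_v(k,T)$ on the batch collected in $T$ steps, which has $Tn_u$ measurements at agent $u$. Define
$$E^h_v(T):=\min\Big\{k\ge1:\ \frac Th\,m_v(k,T)<k^{1+\gamma}\Big\},$$
$$\mathrm{Bnd}_v:=\frac1h+\max_{1\le T\le h}\frac Th\,E^h_v(T)^{-\gamma}.$$
In $T$ steps, a fraction of order $T/h$ of the variance is renewed. The corresponding term in $\mathrm{Bnd}_v$ is the part of this change that $v$ cannot resolve in time.

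**Theorem 8.** Consider the tracking problem under the assumptions of Section II. There is one protocol such that, for every agent $v$ and every $t\ge CL^{11}h$,
$$cL^{-9}\,\mathrm{Bnd}_v\le\mathrm{Opt}_v(t)\le\mathrm{Err}_v(t)\le CL^{12}\,\mathrm{Bnd}_v .$$
In particular, $\mathrm{Err}_v(t)\le CL^{21}\,\mathrm{Opt}_v(t)$ for all agents simultaneously.

### B. An example

**Example 9 (grid).** Take a $D$-dimensional grid with side at least $h$, and let $b_e=n_u=1$. Constants here also depend on $D$.

At most $CT^{D+1}$ measurements can reach $v$, and the flow from the whole batch is at most $(2D+1)T$. Conversely, any set of at most $T/2$ measurements within distance $T/2$ can be delivered, by Lemma 11(b) below. So $m_v(k,T)\asymp T^{D+1}$ for $k\le T/2$, and
$$E_v^h(T)\asymp\max\big\{1,\min\{T,(T^{D+2}/h)^{1/(1+\gamma)}\}\big\}.$$
Up to constants, the maximum defining $\mathrm{Bnd}_v$ is attained at $T\asymp h^{1/(D+2)}$ or at $T\asymp h$. Therefore
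$$\mathrm{Bnd}_v\asymp h^{-\min\{\gamma,\ (D+1)/(D+2)\}}.$$
Rough fields are limited by bandwidth, and smooth fields by noise and delay. The transition occurs at $\gamma=(D+1)/(D+2)$.

### C. Implementation issues

**Remark 10.** The random choices of the tracking protocol take finitely many values and can be reused in every run. Agents with distinct identifiers can therefore flood the network description, let one agent make these choices, and flood the outcome. After a finite transient, neither advance knowledge of the graph nor shared randomness is needed. We do not analyze the computational cost of this design stage.

## VI. Conclusions

For Sobolev kernels and uniform inputs, the quantity (1) governs estimation and tracking on every bidirectional network, up to polylogarithmic factors. Within those factors, adding local statistics along trees is as good as any coding scheme, and it serves all agents at once.

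The logarithmic exponents are large and have not been optimized, so the theorems describe scaling rather than practical constants. Directed or unreliable links, and bounds uniform in the noise variance, are not covered.

## Appendix

### A. Preliminary results

Fix the receiving agent $v$. A *potential* is a map $\psi$ from agents to nonnegative integers with $\psi(v)=0$. Put
$$\mathrm{cost}(\psi):=\sum_{e=\{u,u'\}}b_e\big(|\psi(u)-\psi(u')|-1\big)_+ .$$
The cost of a pointwise maximum of potentials is at most the sum of their costs.

**Lemma 11.** (a) The flow $r_{v,T}(A)$ equals the minimum, over potentials $\psi\le T+1$, of
$$\mathrm{cost}(\psi)+|\{i\in A:\psi(u_i)\le T\}|.$$
(b) If $A$ is held within distance $d$ of $v$ and $d+|A|\le T$, then $r_{v,T}(A)=|A|$.

*Proof.* A finite cut contains no storage arc, so its source side has the form $\{(u,t):\psi(u)+t>T\}$. Exactly $(\psi(u)-\psi(u')-1)_+$ arcs from $u$ to $u'$ leave this set. Measurement $i$ is cut at its supply exactly when $\psi(u_i)\le T$. Max-flow min-cut gives (a).

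For (b), send the units without stopping along shortest paths, with distinct arrival times $d,d+1,\dots$. No two use the same arc. ∎

The next lemma is a multiparty form of the moving-cut simulation [13], [16].

**Lemma 12.** Let $\eta_1,\dots,\eta_n$ be potentials with disjoint supports. Let $G_j$ be a set of measurements held at agents where $\eta_j>\tau$. Fix all inputs and randomness except the value vectors $y_{G_1},\dots,y_{G_n}$. Then their joint range splits into at most $2^{\sum_j\mathrm{cost}(\eta_j)}$ product sets, on each of which the state of $v$ after $\tau$ steps is constant.

*Proof.* The regions $\{(u,t):0\le t\le\tau,\ \eta_j(u)+t>\tau\}$ are disjoint and closed under storage arcs, and none contains $(v,\tau)$. The messages leaving them form a string of at most $\sum_j\mathrm{cost}(\eta_j)$ bits.

Given a candidate string $z$, run the protocol with those messages overwritten by $z$. States outside the regions are then constant, and states in region $j$ depend only on $y_{G_j}$. By induction on time, the true string is $z$ exactly when every region produces the messages prescribed by $z$ in this run. This is a product condition. ∎

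**Lemma 13** ([17]). Add independent exponential variables of mean $\beta$ to finitely many real numbers. With probability at least $e^{-g/\beta}$, the largest result exceeds all the others by more than $g$.

*Proof.* Such a variable $\zeta$ satisfies $\mathbb P(\zeta>x+g)\ge e^{-g/\beta}\mathbb P(\zeta>x)$ for all real $x$. Condition on the other variables and sum over the possible winners. ∎

We also use the following case of Borell's reverse hypercontractive inequality [23]. If $X,X'$ are independent standard Gaussian vectors, $0<\delta<1$ and $R$ is a Borel set, then
$$\mathbb E\ln\mathbb P\big(\sqrt\delta X+\sqrt{1-\delta}X'\in R\mid X\big)\ge\frac{\ln\mathbb P(X\in R)}{1-\delta}.\tag{4}$$

**Lemma 14.** Let $y_j\sim\mathcal N(\mu_j,\sigma^2I)$ be independent vectors. Let $0<\varepsilon\le1$, and let the matrices $\Phi_j$ satisfy $\varsigma^2\|\Phi_j\|_{\rm op}^2\le\varepsilon\sigma^2/2$. Define
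$$y'_j=\mu_j+\Phi_jw+e_j,$$
where $w\sim\mathcal N(0,\varsigma^2I)$ and the $e_j\sim\mathcal N(0,\sigma^2I-\varsigma^2\Phi_j\Phi_j^T)$ are all independent. If $\Omega$ is a disjoint union of at most $2^b$ product sets, then
$$\mathbb P(y'\in\Omega)\ge2^{-\varepsilon b}\,\mathbb P(y\in\Omega)^{1+\varepsilon}.$$

*Proof.* Split $e_j$ into two independent Gaussian parts, so that $\Phi_jw$ plus the first has covariance $(\varepsilon/2)\sigma^2I$. Jensen's inequality and (4), with $\delta=\varepsilon/2$, give
$$\mathbb E\ln\mathbb P(y'_j\in R_j\mid w)\ge(1+\varepsilon)\ln\mathbb P(y_j\in R_j).$$
The $y_j'$ are independent given $w$. A second use of Jensen's inequality gives $\mathbb P(y'\in R)\ge\mathbb P(y\in R)^{1+\varepsilon}$ for $R=\prod_jR_j$. Sum over the product sets and use convexity of $x^{1+\varepsilon}$. ∎

### B. Proof of Lemma 2

Let $V_k$ be the space of piecewise polynomials of degree at most $\lceil s\rceil$ on the $k$ cells. At level $k$, take a cellwise orthonormal basis of $V_{2^pk}\ominus V_k$, as in [25]. At level $1$, add a basis of $V_1$. The supremum bound follows by scaling.

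For $\phi\perp V_k$ of unit norm, the approximation bound $\mathrm{dist}(g,V_k)\le Ck^{-s/p}\|g\|_{H^s}$ [26] gives
$$\mathbb E\langle f_t,\phi\rangle^2=\sup_{\|g\|_{\mathcal H}\le1}\langle g,\phi\rangle^2\le Ck^{-2s/p}=Ck^{-1-\gamma}.$$
The functions in $V_1$ have bounded variance. This proves (a).

For (b), rescale one smooth compactly supported function into each cell and normalize it. Then $\|\sum_q\theta_q\chi_q\|_{H^s}^2\le Ck^{2s/p}|\theta|^2$, by scaling for integer orders and by interpolation otherwise. Assumption 1 gives the same bound in $\mathcal H$.

By duality, every finite combination $\Lambda$ of point evaluations satisfies $\sum_q\Lambda(\chi_q)^2\le Ck^{1+\gamma}\operatorname{var}\Lambda(f_t)$. This is the required positivity. ∎

### C. Proof of Theorem 4

Replace $b_e$ by $\min(b_e,\lfloor Q^2\rfloor)$. This changes no value of $r_{v,T}$.

A *hierarchy* consists of:

- nested partitions of the agents into clusters, at heights $0,\dots,J$, with singletons at height $0$;
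- for each cluster, a center and a spanning tree of its induced subgraph rooted at that center;
- a set of *active* agents.

For a cluster $Z$, let $\mathrm{cap}(Z)$ be the maximum $T$-step flow from the active agents inside $Z$ to the active agents outside it, with unlimited supplies. By time reversal, the maximum flow in the opposite direction has the same value.

If $Z$ is below the top, let $P_Z$ be the path from its center to its parent's center in the parent's tree. Put
$$\mathrm{load}(e):=\sum_{Z:\,e\in P_Z}\mathrm{cap}(Z).$$
The following lemma adapts [18]–[20].

**Lemma 15.** There are $J=O(L)$, $\Delta=O(L^2)$ and a random hierarchy with these properties. All trees have depth at most $\Delta T$, all top clusters have capacity zero, each agent is active with probability at least $7/8$, and
$$\mathbb E\,\mathrm{load}(e)\le16J\Delta T\,b_e\quad\text{for every link }e.$$

*Proof.* There are finitely many hierarchies, and the distributions with the first three properties form a compact convex set. By the minimax theorem, it suffices to show the following. For any prices $\pi_e\ge0$ with $\sum b_e\pi_e=1$, some such distribution has
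$$\textstyle\sum_e\pi_e\,\mathbb E\,\mathrm{load}(e)\le16J\Delta T.$$

Add $1/\sum b_e$ to every price. Now $\sum b_e\pi_e=2$ and $\pi_e\ge Q^{-4}$. At height $j$, give link $e$ the length
$$\pi_e/\kappa_j+1/T,\qquad\kappa_j:=2^{j+1-J}.$$
Set $\beta=64(J+1)$ and $\Delta=\beta\ln(2M(J+1))$. Choose $J=O(L)$ with $2^{J-1}Q^{-4}>\Delta$.

Partition the graph using the lengths of height $J$. Then partition each induced cluster using those of height $J-1$, and continue downward. In each partition, every agent $u'$ draws an exponential shift $\zeta_{u'}$ of mean $\beta$, and $u$ joins the center $u'$ that maximizes $\zeta_{u'}-\mathrm{dist}(u,u')$. Each cluster contains the shortest paths to its center, and their lengths are at most the center's shift. Use a shortest-path tree.

Call $u$ active if, at every height, its closed ball of radius $2$ in the whole graph lies in its cluster. These balls shrink as the height decreases. If the condition holds at one height, the next ball is thus also a ball of the induced cluster. By Lemma 13 with $g=4$, the agent is inactive with probability at most $4(J+1)/\beta=1/16$.

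Condition on all shifts being at most $\Delta$, an event of probability at least $1/2$. Each agent is now inactive with probability at most $1/8$. Trees have depth at most $\Delta T$, and clusters of height $0$ are singletons. A simple path of at most $T$ links has length at most $2$ at height $J$, so top clusters have capacity zero.

Consider a walk of at most $T$ links that starts at an active agent of a height-$j$ cluster $Z$ and leaves $Z$. Up to its first exit it has length greater than $2$. It therefore pays a price greater than $\kappa_j$ on links touching $Z$. A $T$-step flow uses link $e$ for at most $2Tb_e$ units, and each link touches at most two clusters of a given height. Hence
$$\sum_{Z\text{ at height }j}\kappa_j\,\mathrm{cap}(Z)\le4T\sum_eb_e\pi_e=8T .$$
Each such $P_Z$ has price at most $\kappa_{j+1}\Delta=2\kappa_j\Delta$. Summing over $j<J$ proves the lemma. ∎

Fix $k\in\mathcal D$ with $k\le Q^2$. Write $m_v=m_v(k,T)$, $r_v=r_{v,T}$ and $H=1+2\ln Q$.

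**Step 1: a well-connected set for each agent.** If $m_v>0$, there is a nonempty set $U_v$ of measurements such that every $A\subseteq U_v$ satisfies
$$H\,r_v(A)\ge\frac{k|A|}{|U_v|},\qquad\text{and}\qquad H\,r_v(A)\ge\frac{m_v|A|}{|U_v|}\ \text{ if }|A|\le k.\tag{5}$$

To find it, start with the whole batch as $U$ and repeatedly remove a set $A$ violating one of these inequalities. The ratios $|A|/|U|$ sum to at most a harmonic sum, which is at most $H$.

Suppose everything is removed. The sets violating the first inequality have a union $A_0$ with $r_v(A_0)<k$. The other sets have size at most $k$, and their flows sum to less than $m_v$. This contradicts (1).

Applying (5) to a singleton gives $|U_v|\ge m_v/H$.

**Step 2: sharing selections among agents.** Draw a hierarchy from Lemma 15. Call a cluster *thick* if its capacity is at least $k/(4H)$, and *thin* otherwise. Top clusters are thin. Let $Z(v)$ be the lowest thin cluster containing $v$.

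Call an agent $v$ with $m_v>0$ a *client* of $Z(v)$ if it is active and at least half of $U_v$ is held by active agents. By Markov's inequality, this has probability at least $1-1/8-1/4=5/8$.

For a client $v$, the part $A$ of $U_v$ held by active agents outside $Z(v)$ has $r_v(A)\le\mathrm{cap}(Z(v))<k/(4H)$. By (5), $|A|<|U_v|/4$. So the part $U'_v$ held by active agents inside $Z(v)$ satisfies
$$|U_v'|\ge|U_v|/4\ge m_v/(4H).$$

In each cluster $Z^*$ that has clients, choose a client $v$ with the largest $m_v$. Order $U_v'$ so that the measurements of every subcluster are consecutive. Let $S$ be a uniformly random cyclic interval of $U'_v$ of length $m':=\lceil m_v/(4H)\rceil$. Every client $v'$ of $Z^*$ then has $|S|\ge m_{v'}/(4H)$.

Write $S\cap Z$ for the part of $S$ held in $Z$. Given the hierarchy, we claim that every cluster $Z$ below $Z^*$ satisfies
$$\mathbb E\min(k,|S\cap Z|)\le5H\,\mathrm{cap}(Z).\tag{6}$$
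If $v\in Z$, then $Z$ is thick and (6) is immediate. Otherwise, let $A=U_v'\cap Z$, so that $r_v(A)\le\mathrm{cap}(Z)$.

If $|A|\le k$, then by (5) the expectation is at most
$$\frac{m'|A|}{|U'_v|}\le\Big(\frac{m_v}H+4\Big)\frac{|A|}{|U_v|}\le(1+4H)\,r_v(A).$$
If $|A|>k$, at most $|A|+m'-1$ of the intervals meet $A$. The expectation is then at most
$$\frac{k(|A|+m'-1)}{|U_v'|}\le\frac{4k|A|}{|U_v|}+\frac{km_v}{H|U_v|}\le(4H+1)\,r_v(A),$$
where (5) is applied to $A$ and to a $k$-element subset of $A$. This proves (6).

**Step 3: transmission.** Perform Step 2 independently for each of the $k$ cells. Process the possible heights of $Z^*$ one after another, so that the clusters treated together for a cell are disjoint.

A selected measurement lying in the cell creates a packet. It contains the cell index and the numbers $\phi(x_i)y_i$ for the level-$k$ functions of that cell. These numbers are clipped at $\pm Q^5$ and rounded to multiples of $Q^{-5}$. Packets and their sums have $O(L)$ bits.

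Packets are added up to the center of $Z^*$, with one phase per height. The sum is then sent down along the paths $P_Z$ of thick children, again with one phase per height. It reaches every client of $Z^*$. An absent packet means a zero sum.

Divide each phase into slots. Give each cell an independent delay, uniform on $\{1,\dots,W\}$ with $W=\lceil80HJ\Delta T\rceil$. After this delay, its packets traverse one tree layer per slot. Upward packets are added when they meet, and downward packets are copied when paths branch. A cell thus uses each link at most once per phase, and a phase takes $W+O(\Delta T)=O(L^4T)$ slots.

Fix a directed link $e$ and a slot, and condition on the shared randomness. In an upward phase, cell $q$ uses this link and slot only if two conditions hold. Its delay must match, and the cell must contain a member of a known set $X_q$. Here $X_q$ consists of the selected measurements in those clusters $Z$ of the current height with $e\in P_Z$.

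Let $\alpha_q$ be $\min(1,|X_q|/k)$ times the indicator that the delay matches. In a downward phase, let $\alpha_q$ indicate that the delay matches and that $e\in P_Z$ for a thick $Z$. By (6), the definition of thickness and Lemma 15, in both cases
$$\mathbb E\alpha_q\le\frac{5H\,\mathbb E\,\mathrm{load}(e)}{kW}\le\frac{b_e}k .$$

Distinct cells need distinct measurements as witnesses. Take a union bound over witnesses for the cells with $|X_q|<k$. It shows that any specified cells all use the link and slot with conditional probability at most $\prod_q\alpha_q$. The $\alpha_q$ are independent. Therefore at least $n$ cells use the link and slot with probability at most $b_e^n/n!$.

Take $n=\lceil CL\rceil b_e$ and let a slot last $O(L^2)$ steps, enough for $n$ packets. Excess packets are dropped.

Repeat the construction independently $O(L)$ times, and do this for each of the $O(L)$ values of $k$. There are $O(L)$ heights for $Z^*$ and $O(L)$ phases for each. The total time is $O(L^{10}T)$. With suitable constants, a union bound shows that the probability of any drop is at most $Q^{-20}$. The probability that a given agent with $m_v>0$ is never a client for a given cell is also at most $Q^{-20}$.

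**Step 4: the error.** For each cell, agent $v$ uses the first repetition in which it is a client, and divides the received sums by $|S|$. If there is no such repetition, it outputs zero.

The set $S$ is independent of the data. Given $S$ and the process, the terms of (2) are independent with means $\langle f_{t_i},\phi\rangle$. Also
$$\mathbb E\,\phi(x_i)^2y_i^2\le\sup_xK(x,x)+\sigma^2 .$$
Since $|S|\ge m_v/(4H)$, the exact average (2) satisfies (3).

Because $\mathbb E(\phi(x_i)y_i)^4\le Ck^2$, clipping and rounding cause a mean square error $O(Q^{-6})$. Outputs are $O(Q^5)$ in magnitude and the coefficients have bounded fourth moments, so failures contribute $O(Q^{-10})$. Both terms are absorbed in (3), since $m_v\le Q^2$. ∎

### D. A lower bound for arbitrary protocols

**Lemma 16.** Let $k\in\mathcal D$ with $2\le k\le2^{p+1}Q^2$, and let $\theta\sim\mathcal N(0,\lambda I_k)$. Suppose a batch of at most $Q^2$ measurements
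$$y_i=o_i+g_i\sum_q\theta_q\chi_q(x_i)+\nu_i$$
is available at time $0$, with deterministic $g_i\in[0,1]$. Let $\omega$ contain the independent uniform locations, the offsets $o_i$, and all other inputs and randomness. Assume that $\omega$, $\theta$ and the noises are independent.

There is a constant $c_1>0$ such that, if $\tau\ge1$, $T\ge200L\tau$ and
$$\lambda\,(m_v(k,T)+k)\le c_1L^{-8},\tag{7}$$
then every $\hat\theta$ computed from $\omega$ and the state of $v$ after $\tau$ steps satisfies $\mathbb E|\hat\theta-\theta|^2\ge c\lambda k$.

*Proof.* Write $m=m_v(k,T)$. Take an optimal partition in (1), and for each $A_j$ a minimizing potential $\psi_j$ from Lemma 11. Call $i\in A_j$ *exposed* if $\psi_j(u_i)\le T$, and *hidden* otherwise. At most $m+k$ measurements are exposed.

Put in a *reserve* the hidden measurements of $A_0$ and of all sets whose potential has zero cost. Their potentials have total cost less than $k$.

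**Step 1: separating the cuts.** Sort the other potentials into classes according to $\mathrm{cost}(\psi_j)\in[2^a,2^{a+1})$. A class with $n$ potentials has at most $kn$ hidden measurements. The sum of $2^an$ over all classes is at most $m$.

Within a class, add independent exponential shifts $\zeta_j$ of mean $16(\tau+1)$ to the potentials. Say that $j$ *captures* a hidden measurement $i$ of the class if $\psi_j(u_i)+\zeta_j$ exceeds all competing values by at least $2(\tau+1)$.

By Lemma 13, each measurement is captured with probability at least $7/8$. Since $T+1\ge32(\tau+1)\ln(4Q^2)$, all shifts are at most $(T+1)/2$ with probability at least $3/4$. Some choice of shifts obeying this bound therefore captures at least half of the measurements. Repeat on the remainder, for at most $2L+1$ repetitions in all.

The measurements captured by $j$ in one repetition form a *group* $G_j$. A *family* $F$ consists of the nonempty groups from one class and one repetition whose sizes lie in $[d_F/2,d_F)$, for a power of two $d_F$. There are at most $\Gamma:=(2L+1)^3$ families.

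For $j$ in a family $F$, define
$$\eta_j:=\Big\lfloor\tfrac12\Big(\psi_j+\zeta_j-\max\big\{\tfrac{T+1}2,\ \max_{j'\in F\setminus\{j\}}(\psi_{j'}+\zeta_{j'})\big\}\Big)_+\Big\rfloor .$$
These functions vanish at $v$ and have disjoint supports. At a captured measurement the winning value is at least $T+1$, so $\eta_j>\tau$ on $G_j$.

Across a link, let $D$ be the largest variation of the $\psi_j$ with $j\in F$. Each $\eta_j$ varies by at most $D$, and at most two of them are nonzero at the endpoints. Consequently
$$\sum_{j\in F}\mathrm{cost}(\eta_j)\le2\sum_{j\in F}\mathrm{cost}(\psi_j)\le B_F:=2^{a+2}|F| .$$

For one class and one repetition, $\sum_F|F|\le n$ and $\sum_Fd_F|F|\le2kn$. Summing over classes and repetitions gives
$$\sum_FB_F(d_F+kL)\le CL^2km.\tag{8}$$

**Step 2: fixing the locations.** The groups do not depend on the locations. By the binomial Chernoff bound and a union bound, with probability at least $1/2$ every group $G$ has at most $C(|G|/k+L)$ measurements in every cell. Fix any $\omega$ with this property.

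The matrix $\Phi_G=(g_i\chi_q(x_i))_{i\in G,\,q\le k}$ has orthogonal columns, so $\|\Phi_G\|_{\rm op}^2\le C(|G|+kL)$. Choose the constant in
$$\varepsilon_F:=C\Gamma\lambda(d_F+kL)$$
so that $\Gamma\lambda\|\Phi_G\|_{\rm op}^2\le\varepsilon_F\sigma^2/2$ for every group $G$ of $F$. For small $c_1$, (7) and (8) give
$$\sum_F\varepsilon_FB_F\le k/\Gamma .$$

Move all families with $\varepsilon_F>1/\Gamma$ into the reserve. Their $B_F$ sum to at most $k$. Take the pointwise maximum of their $\eta_j$ and of the earlier reserve potentials. It has cost at most $2k$ and exceeds $\tau$ at every reserve measurement. By Lemma 12 with one group, once all other inputs are fixed, $\hat\theta$ takes at most $2^{2k}$ values.

**Step 3: simulating the remaining families.** Let $p_0$ be the probability, given $\omega$, of the success event $|\hat\theta-\theta|^2\le c_0\lambda k$. The constant $c_0$ is chosen below.

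Treat the remaining families one at a time. For family $F$, draw $R_F=\theta+w_F$ with fresh noise $w_F\sim\mathcal N(0,\Gamma\lambda I)$. Replace the values of each of its groups $G$ by
$$o_G+\Phi_GR_F+e_G,\qquad e_G\sim\mathcal N(0,\sigma^2I-\Gamma\lambda\Phi_G\Phi_G^T),$$
with independent $e_G$.

Condition on $\theta$ and on all values outside $F$. By Lemma 12, the success event is a disjoint union of at most $2^{B_F}$ product sets. Apply Lemma 14 and remove the conditioning by Jensen's inequality. The replacement changes a success probability $p'$ into one that is at least
$$2^{-\varepsilon_FB_F}(p')^{1+1/\Gamma}.$$
There are at most $\Gamma$ replacements, and $(1+1/\Gamma)^\Gamma\le3$. The final success probability therefore satisfies
$$p_*\ge(2^{-k}p_0)^3.\tag{9}$$

**Step 4: the simulated experiment.** Condition on all $R_F$, all $e_G$ and the exposed measurements. This fixes every input outside the reserve. The coordinates of $\theta$ remain independent and Gaussian.

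The prior and the $R_F$ give each coordinate precision at most $2/\lambda$. The exposed measurements add total precision at most $Ck(m+k)\le k/(2\lambda)$. Thus at least $k/2$ coordinates have variance at least $\lambda/3$.

A Gaussian ball probability is largest when the ball is centered at the mean. Also $\mathbb P(|X|^2\le xn)\le(ex)^{n/2}$ for a standard Gaussian $X\in\mathbb R^n$. A union bound over the possible values of $\hat\theta$ gives
$$p_*\le2^{2k}(6ec_0)^{k/4}\le2^{-6k}$$
for a small absolute $c_0$. By (9), $p_0\le2^{-k}\le1/2$. This holds on a set of $\omega$ of probability at least $1/2$, so $\mathbb E|\hat\theta-\theta|^2\ge c_0\lambda k/4$. ∎

### E. Proof of Theorem 6

(a) Let $E=E_v(200LT)\le N+1$. Let $k$ be the smallest element of $\mathcal D$ with $k\ge\max(2,E)$, so that $k\le2^pE$. Monotonicity gives $m_v(k,200LT)<E^{1+\gamma}$.

Take $\lambda=cL^{-8}E^{-1-\gamma}$ with $c$ small. Then (7) holds at horizon $200LT$. By Lemma 2(b), we may realize $f$ as $\sum_q\theta_q\chi_q$ plus an independent process, which we include in $\omega$.

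Subtracting that process from an estimate of $f$ and projecting on the $\chi_q$ gives an estimate of $\theta$ with no larger error. Lemma 16 yields $\mathrm{Opt}_v(T)\ge c\lambda k\ge cL^{-8}E^{-\gamma}$.

(b) Run Theorem 4 successively with horizons $1,2,4,\dots$, stopping after the first that is at least $Q$. By Lemma 11(b), $E_v(T)$ is constant for $T\ge Q$. By time $CL^{10}T$, the latest completed run thus has effective dimension $E\ge E_v(T)$.

Agent $v$ uses the estimates from that run at levels $k<E$, and zero at the other levels. For $k<E$, its usable sample size is at least $(E-1)^{1+\gamma}$, by monotonicity and the minimality of $E$. By (3) and Lemma 2(a),
$$\mathrm{Err}_v(t)\le\sum_{k\in\mathcal D,\,k<E}\frac{CLk}{(E-1)^{1+\gamma}}+\sum_{k\in\mathcal D,\,k\ge E}Ck^{-\gamma}\le CLE^{-\gamma}.\qquad∎$$

### F. Proof of Theorem 8

*Lower bound.* The innovation $\xi_t$ is independent of everything known at time $t$, so $\mathrm{Opt}_v(t)\ge c/h$. This handles the term $1/h$ and all windows $T<200L$.

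For $200L\le T\le h$, put $\tau=\lfloor T/(200L)\rfloor$ and $E=E^h_v(T)$. Choose $k$ as in Appendix E, and set $\lambda_0=cL^{-8}E^{-1-\gamma}$.

For $t-\tau\le j<t$, use Lemma 2(b) to split off from $\xi_j$ a component $\sum_q\theta_{j,q}\chi_q$, with $\theta_j\sim\mathcal N(0,\lambda_0I)$. Define
$$\theta:=h^{-1/2}\sum_{j=t-\tau}^{t-1}\theta_j\sim\mathcal N(0,\lambda I),\qquad\lambda=\tau\lambda_0/h .$$
The differences $\theta_j-\sqrt h\,\theta/\tau$ are independent of $\theta$. Include them in $\omega$, together with all other components of the process and all agents' states at time $t-\tau$.

For $t-\tau\le t'\le t$, the function $f_{t'}$ is then a function of $\omega$ plus $g_{t'}\sum_q\theta_q\chi_q$, where
$$g_{t'}=\frac1\tau\sum_{j=t-\tau}^{\min(t',t-1)}\rho^{t'-j}\in[0,1],\qquad g_t\ge\rho^h\ge\tfrac12 .$$

Give the agents the measurements of these $\tau$ steps in advance, at time $t-\tau$. They form a sub-batch of a $T$-step batch, so their usable sample size at $(k,T)$ is less than $(h/T)E^{1+\gamma}$. Hence (7) holds. Lemma 16 gives
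$$\mathrm{Opt}_v(t)\ge cg_t^2\lambda k\ge cL^{-9}\,\frac Th\,E^{-\gamma}.$$
Maximizing over $T$ proves the lower bound.

*Upper bound.* For every power of two $T\le h$, repeatedly run Theorem 4 on the measurements of the latest $T$ steps. Interleave these $O(L)$ processes. At any time $t\ge CL^{11}h$, each has a completed run whose measurements have age at most $CL^{11}T$.

For a level-$k$ function $\phi$,
$$\mathbb E\langle f_{t'}-f_t,\phi\rangle^2=2(1-\rho^{|t-t'|})\,\mathbb E\langle f_t,\phi\rangle^2\le C\frac{|t-t'|}h\,k^{-1-\gamma}.$$

At level $k$, agent $v$ uses the smallest of these windows $T$ for which $k<E_v^h(T)$. Then $m_v(k,T)\ge(h/T)k^{1+\gamma}$. By (3), the total error at this level is at most
$$CL^{11}(T/h)\,k^{-\gamma}.$$

Levels assigned to $T=1$ contribute at most $CL^{11}/h$ in total. Levels assigned to a given $T>1$ satisfy $k\ge E_v^h(T/2)$, so together they contribute at most $CL^{11}\mathrm{Bnd}_v$.

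Unassigned levels are estimated by zero. They satisfy $k\ge E_v^h(T_*)$, where $T_*>h/2$ is the largest window, and so contribute at most $C\,\mathrm{Bnd}_v$. Summing over the $O(L)$ windows gives $\mathrm{Err}_v(t)\le CL^{12}\mathrm{Bnd}_v$. ∎
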